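\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}

\title{A one-phase analysis of the inexact subsampled\\ proximal Newton-type method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the complexity theorem of Liu, Hsieh, Lee and Sun. It states that
a subsampled proximal Newton-type method minimizes a regularized self-concordant finite sum
to accuracy $\epsilon$ in $\tO(d(n+\sqrt{\kappa d})\log\frac1\epsilon)$ FLOPS, for
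$n>d^{\omega-1}$ samples, $d$ features and condition number $\kappa$. The idea is to
measure progress by the decrease of the Newton model instead of the length of the Newton
step. Evaluating the model at one point shows that this decrease is at least
$\frac1{64}\min\{\Delta,1\}$, where $\Delta$ is the optimality gap. One descent inequality
then covers both damped and full steps, so neither a local convergence analysis nor a
comparison of consecutive subproblems is needed.
\end{abstract}

\section{Introduction}

The subject of this paper is the regularized finite-sum problem
\begin{equation}\label{eq:problem}
\min_{w\in\reals^d}\ F(w)=f(w)+R(w),\qquad f(w)=\sum_{i=1}^n f_i(x_i^\top w),
\end{equation}
in which the losses $f_i$ are smooth and convex, $f$ is strongly convex and
self-concordant, and the convex regularizer $R$ may be non-smooth.

\citet{liu2017} solve \eqref{eq:problem} by a proximal Newton-type method that samples
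$b=\bigO(d\log d)$ terms of the Hessian by leverage scores and minimizes the resulting
model inexactly by Catalyst and SVRG. Let $X$ be the data matrix and $\omega$ the exponent
of matrix multiplication. Their main theorem says that, when $n>d^{\omega-1}$, the method
finds an $\epsilon$-suboptimal point with probability $1-\delta$ in time
\begin{equation}\label{eq:target}
\bigO\Big(\log\tfrac1\epsilon\,\Big(\nnz(X)+d\sqrt{b\kappa}\,
\log\tfrac{\log(1/\epsilon)}{\delta}\Big)\Big).
\end{equation}
Their proof tracks the Newton decrement, which is the length of the step. It establishes a
fixed decrease during a damped phase, a linear-quadratic recursion for the decrement during
a local phase, and a bound on the gap in terms of the previous decrement. It then compares
consecutive subproblems to justify a warm start.

We replace the two phases by one inequality for the gap $\Delta_t=F(w_t)-\min F$:
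\[
\Delta_{t+1}\le\Delta_t-c\min\{\Delta_t,1\}.
\]
The decrement is awkward because its square does not bound the current gap when $R$ has a
kink. For $F(w)=w^2/2+|w|$ near zero, its square is $w^2$ while the gap exceeds $|w|$. The
decrease of the model does bound the gap, and it is also the quantity against which the
inner solver measures its error. Working with it, we can analyze each iteration in
isolation, using only the function value bounds of self-concordance. We use the same two
published subroutines as \citet{liu2017} and none of their lemmas.

Section~\ref{sec:method} describes the method. Section~\ref{sec:related} reviews earlier
work and states the guarantees of the subroutines. Section~\ref{sec:analysis} contains the
analysis, with four short proofs placed in the appendix.

\section{Subsampled proximal Newton-type methods}\label{sec:method}

Throughout, $R$ is closed, proper and convex, $d\ge2$, and for all $w$
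\[
\nabla^2f(w)\succeq\mu I\succ0,\qquad \tr\nabla^2f(w)\le L,\qquad \kappa=L/\mu .
\]
The trace bound holds whenever $f$, written as the average of the functions
$nf_i(x_i^\top w)$, has terms with $L$-Lipschitz gradients. So $\kappa$ may be taken to be
the usual condition number of a finite sum. Note that $\kappa\ge d$. Evaluating $f_i$,
$f_i'$ or $f_i''$ costs $\bigO(1)$, evaluating $R$ or its proximal map costs $\bigO(d)$,
and $X$ has no zero rows. We write $\|v\|_B^2=v^\top Bv$ and
$\|v\|_w=\|v\|_{\nabla^2f(w)}$.

At the iterate $w_t$ the method samples a matrix $B_t=\sum_{j=1}^b a_ja_j^\top$ that is
meant to satisfy
\begin{equation}\label{eq:spectral}
(1-\beta)\nabla^2f(w_t)\preceq B_t\preceq(1+\beta)\nabla^2f(w_t).
\end{equation}
Define the first-order model, the Newton model and the \emph{model decrease} by
\begin{gather*}
\ell_t(v)=\nabla f(w_t)^\top v+R(w_t+v)-R(w_t),\\
Q_t(v)=\ell_t(v)+\tfrac12\|v\|_{B_t}^2,\qquad D_t=-\min Q_t .
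\end{gather*}
Both models are convex and vanish at $0$, so $D_t\ge0$. The direction $v_t$ is meant to
minimize $Q_t$ well enough to satisfy either a residual rule or a value rule:
\begin{align}
&\|r\|_{B_t^{-1}}\le(1-\theta)\|v_t\|_{B_t}\quad\text{for some }r\in\partial Q_t(v_t),
\tag{R}\label{eq:R}\\
&Q_t(v_t)-\min Q_t\le(1-\theta)^2D_t .\tag{V}\label{eq:V}
\end{align}

\begin{algorithm}[ht]
\caption{Inexact subsampled proximal Newton \citep{liu2017}}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $w_0\in\dom R$; constants $0<\beta<\theta<1$ and $\bar\lambda\ge0$;
integers $T,k$.
\FOR{$t=0,\dots,T-1$}
\STATE Compute $\nabla f(w_t)$, and form $B_t$ by leverage score sampling.
\STATE Obtain $v_t$ from $k$ runs of Catalyst+SVRG on $Q_t$ (Lemma~\ref{lem:inner}).
\STATE Set $\lambda_t=\|v_t\|_{B_t}/\sqrt{1-\beta}$.
\STATE Set $\eta_t=1$ if $\lambda_t<\bar\lambda$, and
$\eta_t=\frac{\theta-\beta}{1+(\theta-\beta)\lambda_t}$ otherwise.
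\STATE Set $w_{t+1}=w_t+\eta_tv_t$.
\ENDFOR
\STATE \textbf{Return} $w_T$.
\end{algorithmic}
\end{algorithm}

Three comments relate Algorithm~\ref{alg:main} to its source.
\begin{enumerate}
\item Rule \eqref{eq:R} is the stopping condition in the text of Section~2 of
\citet{liu2017}. Rule \eqref{eq:V} is what a fixed number of inner steps from $w_t$
delivers, which is how they run the method. We cover both, and either one suffices for the
complexity bound.
\item The step sizes are theirs. Their requirement that the threshold be small takes the
explicit form
\begin{equation}\label{eq:threshold}
\bar\lambda=0\quad\text{or}\quad 2\gamma(1-\bar\lambda)>1,
\qquad\text{where }\gamma=\theta(1-\beta).
\end{equation}
We assume \eqref{eq:threshold} from now on. It admits every threshold at which their local
recursion contracts (see Section~\ref{sec:discussion}).
\item As they suggest, we keep the parameters fixed. Implied constants depend on
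$\theta,\beta,\bar\lambda$. Because the analysis treats one iteration at a time, the
parameters may also vary with $t$, provided the strict inequalities imposed on them hold
with a uniform margin.
\end{enumerate}

\section{Related work}\label{sec:related}

\subsection{First-order methods}

SVRG and its proximal version \citep{johnson2013,xiao2014} solve \eqref{eq:problem} in
$\bigO(d(n+\kappa)\log\frac1\epsilon)$ FLOPS. Acceleration lowers this to
$\tO(d(n+\sqrt{\kappa n})\log\frac1\epsilon)$ \citep{allenzhu2017,lin2018}. The gain in
\eqref{eq:target} comes from applying an accelerated method to $b$ terms instead of $n$.

\subsection{Newton-type methods}

For smooth objectives, \citet{agarwal2017a} obtained the same gain. \citet{agarwal2017b}
express it through the ratio of the trace to the least eigenvalue, as we do. Proximal
Newton-type methods are analyzed by \citet{lee2014}. The self-concordant case is treated by
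\citet{trandinh2015}, and by \citet{li2017} with a residual rule of the form \eqref{eq:R}.
For $R=0$, \citet{zhang2015} prove an iteration bound
$\bigO(\Delta_0+\log\frac1\epsilon)$ for inexact damped steps. These three self-concordant
analyses separate a global phase from a local one. \citet{lu2016} obtains a global linear
rate for a restricted class of regularizers, with problem-dependent constants.

The arguments closest to ours are the function value analyses of \citet{leewright2019} and
\citet{karimireddy2018}. Both use a rule of the form \eqref{eq:V}, which appears earlier in
\citet{bonettini2016}. Lee and Wright point out that a fixed inner budget enforces it, and
the bound $\Gamma\ge\|v\|_B^2/(1+\rho)$ in Appendix~\ref{app:rules} is their Corollary~1.
The quantity $\Gamma$ comes from the line search of \citet{tseng2009}. Testing a model on
the segment from the iterate to the minimizer is also a known device
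\citep{nesterov2013,karimireddy2018}.

The linear rates in those two analyses concern other step rules. They depend on the
conditioning of the problem, or on the stability of the Hessian and the diameter of a level
set, and such factors would multiply $\log\frac1\epsilon$ in \eqref{eq:target}. What we add
is a test point that removes this dependence (Lemma~\ref{lem:gap}), together with a common
treatment of the two step sizes of Algorithm~\ref{alg:main} (Theorem~\ref{thm:outer}).

\subsection{Leverage score subsampling}

Fix $\omega\in[2.01,3]$ such that $d\times d$ matrices can be multiplied in time
$\bigO(d^\omega)$.

\begin{theorem}[\citealp{cohen2015}]\label{thm:sample}
Fix $\beta\in(0,1)$ and $C\ge1$. Given $A\in\reals^{n\times d}$, one can compute in time
$\bigO(\nnz(A)+d^\omega\log^2d)$ a matrix $\tilde A$ made of $b=\bigO(d\log d)$ rescaled
rows of $A$ such that, except with probability $q\le d^{-C}$,
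\[
(1-\beta)A^\top A\preceq\tilde A^\top\tilde A\preceq A^\top A .
\]
\end{theorem}

For the matrix $A$ with rows $\sqrt{f_i''(x_i^\top w_t)}\,x_i^\top$, this gives
\eqref{eq:spectral} with $B_t=\tilde A^\top\tilde A$.

\subsection{Catalyst and SVRG}

\begin{theorem}[\citealp{lin2018}]\label{thm:catalyst}
Let $G=\frac1m\sum_{j=1}^mg_j+\psi$, where each $g_j$ is convex with $L'$-Lipschitz
gradient, their average is $\mu'$-strongly convex, and $\psi$ is closed, proper and convex.
Given $u_0\in\dom\psi$ and $\tau\in(0,1)$, Catalyst with proximal SVRG finds $u$ with
\[
G(u)-\min G\le\tau\,(G(u_0)-\min G)
\]
in an expected $\tO\big((m+\sqrt{mL'/\mu'})\log\frac2\tau\big)$ steps. A step evaluates
$\bigO(1)$ gradients $\nabla g_j$ and proximal maps of $\psi$, and $\tO$ hides logarithmic
factors in $m$ and $L'/\mu'$.
\end{theorem}

A \emph{run} is this procedure cut off at twice the bound on its expected length. By
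Markov's inequality, a run succeeds with probability at least $1/2$.

\section{Convergence analysis}\label{sec:analysis}

\subsection{Preliminaries on self-concordant functions}

Self-concordance means that $|\nabla^3f(w)[z,z,z]|\le2\|z\|_w^3$ for all $w$ and $z$. With
$s=\|z\|_w$, it implies
\[
\int_0^s\frac{y\,dy}{1+y}\ \le\ f(w+z)-f(w)-\nabla f(w)^\top z\ \le\
\int_0^s\frac{y\,dy}{1-y},
\]
where the upper bound requires $s<1$
\citep[Theorems 4.1.7 and 4.1.8]{nesterov2004}. Replacing $y$ by $s$ in the denominators
gives the only consequence we need. For $z\in\dom\ell_t$ and $s=\|z\|_{w_t}$,
\begin{equation}\label{eq:sc}
\ell_t(z)+\frac{s^2}{2(1+s)}\ \le\ F(w_t+z)-F(w_t)\ \le\ \ell_t(z)+\frac{s^2}{2(1-s)},
\end{equation}
again with $s<1$ on the right. We also use that $\ell_t(\alpha z)\le\alpha\ell_t(z)$ for
$\alpha\in[0,1]$, by convexity.

\subsection{Outer loop analysis and stopping criterion}

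The key fact is that the model decrease controls the gap at every point.

\begin{lemma}\label{lem:gap}
If \eqref{eq:spectral} holds, then $D_t\ge\frac1{64}\min\{\Delta_t,1\}$.
\end{lemma}

Call iteration $t$ \emph{good} if $B_t$ satisfies \eqref{eq:spectral} and $v_t$ satisfies
\eqref{eq:R} or \eqref{eq:V}. The two rules enter the outer analysis only through the
first-order decrease $\Gamma_t=-\ell_t(v_t)$.

\begin{lemma}\label{lem:rules}
On a good iteration, $\Gamma_t\ge\theta\max\{D_t,\|v_t\|_{B_t}^2\}$.
\end{lemma}

The bound by $\|v_t\|_{B_t}^2$ pays for the quadratic term on the right of \eqref{eq:sc}.
The bound by $D_t$ turns what is left into progress on the gap.

\begin{theorem}\label{thm:outer}
There is $c\in(0,1)$, depending only on $\theta,\beta,\bar\lambda$, such that every good
iteration satisfies
\[
\Delta_{t+1}\le\Delta_t-c\min\{\Delta_t,1\}.
\]
\end{theorem}

The two lemmas also give a computable stopping criterion. If $\epsilon<1$ and a good
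iteration has $\Gamma_t\le\theta\epsilon/64$, then $\Delta_t\le\epsilon$.

\subsection{Inner loop analysis}

Each rule can be met by reducing the initial error of the inner solver by a factor that
does not depend on $t$. The same budget therefore serves every iteration.

\begin{lemma}\label{lem:inner}
Suppose that \eqref{eq:spectral} holds, and choose either \eqref{eq:R} or \eqref{eq:V}.
Then $k$ independent runs of $K=\tO(\sqrt{b\kappa})$ steps each yield a direction that
satisfies the chosen rule with probability at least $1-2^{-k}$. The time taken is
$\bigO(kdK+d^\omega\log d)$. Here $\tO$ hides only logarithmic factors in $b$ and $\kappa$.
\end{lemma}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let $\epsilon,\delta\in(0,\frac12)$ and $S=\nnz(X)+d^\omega\log^2d$. Under either rule,
Algorithm~\ref{alg:main} has the following guarantees.
\begin{enumerate}
\item[(a)] Take $T=\lceil(2\Delta_0+\log\frac1\epsilon)/c\rceil$ and
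$k=\lceil\log_2(T/\delta)\rceil$. Then $\Delta_T\le\epsilon$ with probability at least
$1-\delta-Tq$, where $q$ is the failure probability of the sampler, and the running time is
\[
\bigO\big(T\,(S+dK\log(T/\delta))\big).
\]
\item[(b)] Take $T=\lceil8(2\Delta_0+\log\frac1{\epsilon\delta})/c\rceil$ and $k=1$, and
discard any step that increases $F$. Then $\Delta_T\le\epsilon$ with probability at least
$1-\delta$, and the running time is $\bigO(T(S+dK))$.
\end{enumerate}
In the choice of $T$, any upper bound on $\Delta_0$ may be used in its place.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:sample} and Lemma~\ref{lem:inner}, an iteration costs $\bigO(S+kdK)$,
including the evaluation of $\nabla f$ and $F$. This gives both running times.

Put $\Psi_t=\Delta_te^{\Delta_t}$, so that $\Delta_t\le\Psi_t\le e^{2\Delta_t}$. By
Theorem~\ref{thm:outer}, a good iteration has $\Psi_{t+1}\le e^{-c}\Psi_t$. Indeed, neither
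factor of $\Psi_t$ grows, the first shrinks by $1-c\le e^{-c}$ if $\Delta_t\le1$, and the
second shrinks by $e^{-c}$ otherwise.

(a) By the union bound, all $T$ iterations are good except with probability at most
$T(q+2^{-k})\le Tq+\delta$. In that case $\Delta_T\le e^{2\Delta_0-cT}\le\epsilon$.

(b) Now $\Psi_t$ never increases. Given the past, an iteration is good with probability at
least $(1-q)/2\ge1/4$. Hence
$\mathbb{E}\Psi_{t+1}\le(1-\frac{1-e^{-c}}4)\mathbb{E}\Psi_t\le e^{-c/8}\mathbb{E}\Psi_t$.
So $\mathbb{E}\Delta_T\le\epsilon\delta$, and Markov's inequality finishes the proof.
\end{proof}

Part (a) is the theorem of \citet{liu2017} with its suppressed terms displayed. To write
the bound as \eqref{eq:target}, they use four conventions:
\begin{itemize}
\item $\Delta_0$ is treated as a constant.
\item The logarithmic factors of Theorem~\ref{thm:catalyst} are dropped, so that $K$ reads
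$\sqrt{b\kappa}$.
\item $S$ is replaced by $\nnz(X)$ when $n>d^{\omega-1}$. This is valid up to logarithms
for dense $X$. For very sparse $X$ the term $d^\omega\log^2d$ should be kept.
\item The sampler is taken never to fail, so that $q=0$.
\end{itemize}
With the same conventions, (a) is exactly \eqref{eq:target}, with probability $1-\delta$.
Part (b) is a supplement that accounts for sampler failures at every $\delta$. Under the
first three conventions it stays within \eqref{eq:target} whenever
$\log\frac1\delta=\bigO(\log\frac1\epsilon)$.

\section{Summary and discussion}\label{sec:discussion}

The complexity of the method follows from three facts about a single iteration. The model
decrease controls the gap, an inexact step turns that decrease into progress, and a fixed
inner budget produces such a step. No Hessians, gradients or subproblems at different
iterates are compared.

The shorter proof loses nothing in the range of parameters. With $g=\theta-\beta\le\gamma$,
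the local recursion of \citet{liu2017} multiplies a decrement $\lambda<1$ by at most
$\frac{1-g(1-\lambda)}{g(1-\lambda)^2}$. This factor is below one at $\bar\lambda$ only if
$2g(1-\bar\lambda)>1$, which implies \eqref{eq:threshold}. Moreover, the condition
$\gamma>1/2$ for full steps is sharp. Take $f(w)=w^2/2$, $R=0$ and $B_t=1-\beta$. The
direction $v_t=-w_t/\gamma$ satisfies \eqref{eq:R}, and a full step multiplies $w_t$ by
$1-1/\gamma$, which is no contraction when $\gamma\le1/2$. With damped steps alone,
Theorem~\ref{thm:main} holds for all $0<\beta<\theta<1$.

\appendix

\bigskip\noindent
Each proof below concerns one iteration, so we drop the index $t$. We write $w^*$ for the
minimizer of $F$ and $v^*$ for the minimizer of $Q$.

\section{Proof of Lemma~\ref{lem:gap}}

Let $z=w^*-w$, $s=\|z\|_w$ and $\alpha=\frac1{4(1+s)}$. The left half of \eqref{eq:sc}
reads $\ell(z)\le-\Delta-2\alpha s^2$. Since $B\preceq2\nabla^2f(w)$,
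\[
-D\ \le\ Q(\alpha z)\ \le\ \alpha\ell(z)+\alpha^2s^2\ \le\ -\alpha\Delta-(\alpha s)^2 .
\]
As $\alpha+\alpha s=\frac14$, one of $\alpha$ and $\alpha s$ is at least $\frac18$. Hence
$D\ge\min\{\Delta/8,\,1/64\}$. \qed

\section{Proof of Lemma~\ref{lem:rules}}\label{app:rules}

The model $Q$ is $1$-strongly convex in $\|\cdot\|_B$, and
$\Gamma=-Q(v)+\frac12\|v\|_B^2$.

\emph{Rule \eqref{eq:R}.} Since $r-Bv\in\partial\ell(v)$ and $\ell(0)=0$, we have
$\Gamma\ge(Bv-r)^\top v\ge\theta\|v\|_B^2$. Strong convexity gives
$D\le-Q(v)+\frac12\|r\|_{B^{-1}}^2\le\Gamma$.

\emph{Rule \eqref{eq:V}.} With $\rho=1-\theta$, the rule says that
$\Gamma\ge(1-\rho^2)D+\frac12\|v\|_B^2$. In particular $\Gamma\ge\theta D$. Strong
convexity gives $\|v^*\|_B\le\sqrt{2D}$ and $\|v-v^*\|_B\le\rho\sqrt{2D}$. So
$\|v\|_B\le(1+\rho)\sqrt{2D}$, and
\[
\Gamma\ \ge\ \Big(\frac{1-\rho}{1+\rho}+1\Big)\frac{\|v\|_B^2}2
\ =\ \frac{\|v\|_B^2}{1+\rho}\ \ge\ \theta\|v\|_B^2 ,
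\]
as required. \qed

\section{Proof of Theorem~\ref{thm:outer}}

Both step sizes satisfy $0<\eta\le1$ and $\eta\lambda<1$. Put
$\sigma=\eta/(1-\eta\lambda)$, so that $\eta=\sigma/(1+\sigma\lambda)$. A damped step has
$\sigma=\theta-\beta\le\gamma$. A full step has $1\le\sigma\le1/(1-\bar\lambda)<2\gamma$,
by \eqref{eq:threshold}. In both cases $\sigma(1-\frac\sigma{2\gamma})\ge c_0$ for some
$c_0\in(0,1)$ that depends only on $\theta,\beta,\bar\lambda$.

We have $\|v\|_w\le\lambda$ by \eqref{eq:spectral}, and $\gamma\lambda^2\le\Gamma$ by
Lemma~\ref{lem:rules}. The right half of \eqref{eq:sc} therefore gives
\[
F(w)-F(w+\eta v)\ \ge\ \eta\Gamma-\frac{\eta^2\lambda^2}{2(1-\eta\lambda)}
\ \ge\ \eta\Gamma\Big(1-\frac\sigma{2\gamma}\Big)
\ \ge\ \frac{c_0\Gamma}{1+\sigma\lambda}.
\]
Since $\sigma\lambda\le2\gamma\lambda\le2\sqrt\Gamma$, the last denominator is at most
$3\max\{\Gamma,1\}$. So $F$ decreases by at least $\frac{c_0}3\min\{\Gamma,1\}$. Finally,
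$\Gamma\ge\theta D\ge\frac\theta{64}\min\{\Delta,1\}$ by Lemmas~\ref{lem:rules}
and~\ref{lem:gap}. The theorem follows with $c=c_0\theta/192$. \qed

\section{Proof of Lemma~\ref{lem:inner}}

Put $M=2L$ and $\mu'=(1-\beta)\mu$. By \eqref{eq:spectral}, $\tr B\le M$ and
$\mu'I\preceq B\preceq MI$. Norms without a subscript are Euclidean.

\emph{Cost of a run.} Sampling rescales the rows, so we first balance them. Replace each
nonzero $a_j$ by $m_j=\lceil b\|a_j\|^2/\tr B\rceil$ copies of $a_j/\sqrt{m_j}$. This
amounts to the importance sampling of \citet{xiao2014}. It leaves $B$ unchanged and produces
$m\in[b,2b]$ vectors $a$, each with $\|a\|^2\le M/b$. Thus $\frac12\|v\|_B^2$ is the
average of the $m$ functions $\frac m2(a^\top v)^2$, whose gradients are $2M$-Lipschitz.
Apply Theorem~\ref{thm:catalyst} to $Q$ with $\psi=\ell$. Since $\kappa\ge d$ implies
$b=\tO(\sqrt{b\kappa})$, a run takes $\tO(\sqrt{b\kappa}\log\frac2\tau)$ steps, each of
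cost $\bigO(d)$.

\emph{Rule \eqref{eq:V}.} Start each run at $0$, where the error is $D$, and take
$\tau=(1-\theta)^2$. A successful run satisfies \eqref{eq:V}. Among the $k$ outputs keep
the one with the least value of $Q$, at cost $\bigO(bd)$ per output. It satisfies
\eqref{eq:V} unless all $k$ runs fail.

\emph{Rule \eqref{eq:R}.} Let $P(u)=\prox_{\ell/M}(u-Bu/M)$ be the proximal gradient step
on $Q$. Its optimality condition shows that $r=(MI-B)(u-P(u))$ lies in $\partial Q(P(u))$.
This is the residual that \citet{liu2017} test. Since $0\preceq B\preceq MI$, the standard
proximal gradient inequality \citep[Lemma~2.3]{beck2009} gives, for every $u$,
\begin{equation}\label{eq:pg}
0\ \le\ Q(P(u))-Q(v^*)\ \le\ \tfrac M2\big(\|u-v^*\|^2-\|P(u)-v^*\|^2\big).
\end{equation}
Start each run at $P(0)$, as \citet{lin2018} do for their own composite subproblems. By
\eqref{eq:pg} the initial error is at most $\frac M2\|v^*\|^2$. Take
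$\xi=(1-\theta)\mu'/(4M)$ and $\tau=\xi^2\mu'/M$, so that $\xi\le\frac14$ and
$\log\frac2\tau=\bigO(\log\kappa)$.

By strong convexity, a successful run returns $u$ with $\|u-v^*\|\le\xi\|v^*\|$. By
\eqref{eq:pg}, the point $v=P(u)$ obeys the same bound. Hence
$\|u-v\|\le2\xi\|v^*\|\le4\xi\|v\|$, and
\[
\|r\|_{B^{-1}}\ \le\ \frac M{\sqrt{\mu'}}\|u-v\|\ \le\ \frac{4M\xi}{\mu'}\|v\|_B
\ =\ (1-\theta)\|v\|_B .
\]
Return the first $v$ that passes this test, or $0$ if none of the $k$ runs produces one.
Forming and inverting $B$ once costs $\bigO(d^\omega\log d)$. After that, each evaluation of
$P$ and each test costs $\bigO(bd)$. \qed

\end{document}
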